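# Optimal Distortion Against Mobile Byzantine Workers with One File per Worker

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replicating gradient tasks lets a parameter server compare the answers of its workers and limit the damage done by Byzantine ones. With $K$ workers, $q$ adversaries and redundancy $r$, the Aspis scheme is designed to hold the fraction of corrupted tasks to $\epsilon^\star=\frac12\binom{2q}{r}/\binom Kr$, at a cost of $\binom{K-1}{r-1}$ tasks per worker. Its lighter variant Aspis+ permutes a small assignment at random and collects disagreements over a detection window. It is intended for weak attacks only.

We ask how well a permuted assignment can resist an optimal attack whose Byzantine set changes at unknown times. We give a polynomial-time decoder with no detection window and no parameters. If the set changes once every $T_b$ iterations on average, the decoder corrupts an expected fraction of at most $\epsilon^\star+(r+1)q/(KT_b)$ of all tasks. This holds for every balanced assignment, including one task per worker. No decoder improves on $\epsilon^\star$, and with one task per worker the order $1/T_b$ is also optimal. We further show that replacing only $k$ adversaries costs $O_r(k\ln(eq/k))$ additional corrupted tasks per unit of load.

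## I. Introduction and Background

In synchronous distributed training, a parameter server (PS) splits each batch into *files* and asks workers for their gradients. A *Byzantine* worker may answer arbitrarily. When a file goes to several workers, two different answers prove that one of the two senders is Byzantine, but they do not show which one.

Konstantinidis, Vaswani and Ramamoorthy [1] study two schemes built on such disagreements. Aspis, introduced in [2], creates a file for every $r$-subset of the workers and searches for cliques of agreeing workers. The worst-case fraction of corrupted files given for it in [1, Theorem 1] is

$$\epsilon^\star:=\frac{\binom{2q}{r}}{2\binom Kr}\le 2^{r-1}\alpha^r,\qquad \alpha:=\frac qK .$$

Majority voting, by comparison, loses a fraction of order $\alpha^{(r+1)/2}$. However, the $\binom Kr$ files of Aspis force large batches and heavy communication.

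Aspis+ uses a much smaller block design and permutes the workers at every iteration. It accumulates disagreements and erases them every $T_d$ iterations. It is evaluated experimentally against adversaries that are redrawn at random every $T_b$ iterations and lie exactly when they hold a majority.

This leaves open what the permutations achieve against adversaries that lie and move as cleverly as possible. The PS never learns a true gradient and is not told when the adversaries move. If it forgets a disagreement, they can repeat the same lie. If it remembers one, it may distrust workers who have since become honest. We show that a suitable ranking of the workers handles both problems at optimal cost.

## II. Related Work and Summary of Contributions

### A. Related Work

DRACO [3] recovers the gradient exactly when $r\ge 2q+1$. For smaller $r$, DETOX [4] and ByzShield [5] take a majority vote on each file, and Li et al. [6] combine cyclic gradient coding with robust aggregation. Hofmeister et al. [7] and Wüllner et al. [8] obtain exact recovery for $r\ge q+1$ by using interaction and gradient computations at the PS. Our converse uses an indistinguishability argument of the kind found in the two-clique attack of [1] and the symmetrization attack of [7].

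Mobile adversaries go back to Ostrovsky and Yung [9]. Dorfman et al. [10] study switching Byzantine sets in training. They use statistical filtering without redundancy and bound the optimization error. Our bounds resemble tracking bounds in online learning [11], but there the learner observes its losses.

Treating both parties to a dispute as suspects is standard in secure computation [12]. Ben-Or, Canetti and Goldreich [13] use a maximum matching of disputes to avoid a clique search. Jagabathula et al. [14] score crowd workers by semi-matchings in a single batch. Our new ingredients are a nested ranking that serves all suffixes of the history at once, and its analysis with the exact constant $\epsilon^\star$. We know of no earlier scheme that attains this constant at bounded load.

### B. Contributions

- We give a decoder that attains $\epsilon^\star$ on any permuted assignment, up to an additive cost for each change of the Byzantine set. The cost does not depend on the length of training (Theorem 1).
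- The same decoder pays nearly in proportion to the number of workers replaced. It therefore tolerates a set that drifts at every iteration (Theorem 2).
- We prove converses for all decoders (Theorem 3). For fixed $r$ and $\alpha$, the minimax distortion with one file per worker is $\epsilon^\star+\Theta(1/T_b)$.

Our guarantees are averages over iterations, whereas the Aspis figure concerns each iteration separately.

## III. Distributed Training Formulation

Throughout, $r\ge2$ and $1\le q<K/2$.

**Task assignment.** A *template* has $K$ slots and $f$ blocks. Each block is an ordered $r$-tuple of distinct slots, and each slot lies in $l=fr/K$ blocks. We call $l$ the *load*. At iteration $t$, the PS draws a uniformly random bijection $\pi_t$ from slots to workers, independently of the past. It sends file $i$ to the *group* of workers occupying block $i$.

Aspis+ uses a 2-design as its template. When $r$ divides $K$, the *grouping template* partitions the slots into $K/r$ blocks, as in DETOX, and has $l=1$.

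**Training.** Each worker returns one vector for each of its files. Honest workers return the true gradient. A *decoder* outputs an estimate for each file, using only the assignments and returned vectors seen so far and its own randomness. As in Setting-I of [1], nothing is assumed about the true gradients.

**Metrics.** Let $c_t$ be the number of files whose true gradient is not output at iteration $t$. We call these files *corrupted*. The *average distortion fraction* over $T$ iterations is

$$\bar\epsilon:=\frac1{fT}\,\mathbb E\sum_{t=1}^T c_t .$$

## IV. Adversarial Attack Model

At iteration $t$, the adversary sees the whole past, the permutation $\pi_t$ and the true gradients. It then chooses a set $A_t$ of $q$ workers and dictates their answers. It knows the decoder and has unlimited computing power, but it cannot foresee later permutations. Members of $A_t$ may answer truthfully, so smaller sets are covered as well.

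Set $A_0=\emptyset$ and let $k_t:=|A_t\setminus A_{t-1}|$ be the number of *takeovers* at iteration $t$. A *Byzantine window* is a maximal interval on which $A_t$ is constant. We write $J$ for the number of windows. Attack ATT-3 of [1] is a special case in which the sets are random, the changes are periodic and the lies follow a fixed rule.

## V. Defense Strategy

### A. Ranking Rule

Two workers are *in dispute* at an iteration if they return different vectors for a common file. For $s\le t$, let $\mathbf G(s,t)$ be the graph of all disputes at iterations $s,\dots,t-1$. Let $\nu(s,t)$ be the size of a maximum matching in this graph.

An *augmenting path* for a matching $M$ joins two uncovered vertices and alternates between edges outside and inside $M$. Exchanging its edges covers these two vertices and uncovers none. A matching is maximum if and only if it has no augmenting path [15].

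> **Algorithm 1: Decoding at iteration $t$.**
>
> 1. Set $M=\emptyset$ and give every worker level $\infty$.
> 2. For $s=t-1,t-2,\dots,1$, repeat the following while $M$ has an augmenting path in $\mathbf G(s,t)$. Augment $M$, and give the two newly covered workers level $|M|$.
> 3. The *leader* of a file is its worker of highest level, with ties going to the earliest position in the block. Output the leader's vector.

Let $W_j$ be the set of workers of level at most $j$. After stage $s$, the matching is maximum in $\mathbf G(s,t)$. Hence

$$\text{for } j\le\nu(s,t),\quad |W_j|=2j\ \text{ and }\ W_j\text{ has a perfect matching in }\mathbf G(s,t). \tag{1}$$

The PS needs to store only the time of the latest dispute of each pair. Step 2 then takes $O(K^2)$ augmenting-path searches, each polynomial in $K$ by Edmonds' algorithm [15]. The rule uses neither $q$ nor $T_b$.

**Example 1.** Let $r=2$ and $K=6$. Suppose the disputes are $\{1,2\}$ and $\{3,4\}$ at iteration 1, and $\{2,3\}$ at iteration 2. At iteration 3, workers 2 and 3 receive level 1. The augmenting path $1,2,3,4$ then gives level 2 to workers 1 and 4. A file held by $\{1,2\}$ is decided by worker 1, and a file held by $\{1,5\}$ by worker 5.

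A greedy backward scan would stop at the edge $\{2,3\}$, so a new dispute would have shrunk its matching. A maximum matching cannot shrink as disputes arrive. Our analysis rests on this monotonicity.

### B. Defense Against Windowed Attacks

**Theorem 1.** *For every template and every adversary, Algorithm 1 satisfies*

$$\mathbb E\sum_{t=1}^T c_t\le\epsilon^\star fT+\Big(1+\frac1r\Big)\,lq\;\mathbb E J .$$

*In particular, if $\mathbb EJ\le T/T_b$, then $\bar\epsilon\le\epsilon^\star+(r+1)\alpha/T_b$.*

The proof is in Appendices A and B. To see the idea, let $s$ be the unknown start of the current window and let $m=\nu(s,t)$. By (1), at least half of each of $W_1,\dots,W_m$ is Byzantine. This limits the expected number of corrupted files whose honest members all lie in $W_m$ to $\epsilon^\star f$. Every other corrupted file reveals a dispute outside $W_m$. Such disputes enlarge the matching, which never exceeds $q$ edges within a window.

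### C. Defense Against Drifting Attacks

Theorem 1 charges the same amount for replacing one adversary as for replacing all of them. The decoder in fact does better.

**Theorem 2.** *For every template and every adversary, Algorithm 1 satisfies*

$$\mathbb E\sum_{t=1}^T c_t\le\epsilon^\star fT+8^r\,l\;\mathbb E\sum_{t:\,k_t>0}k_t\ln\frac{eq}{k_t}.$$

The proof is in Appendix C. We have not optimized the constant.

**Remark 1.** Suppose that up to $\delta q$ adversaries are replaced at every iteration, where $0<\delta\le1$. Every window may then have length one, yet Theorem 2 gives

$$\bar\epsilon\le\epsilon^\star+r8^r\alpha\Big(\delta\ln\frac e\delta+\frac1T\Big).$$

## VI. Convergence Result

A standard argument turns a bound on $\bar\epsilon$ into a training guarantee. Suppose that the sample losses are convex, with gradients of norm at most $\beta$, on a compact convex domain of diameter $R$. Let $\hat L$ be the empirical loss. Batches are fresh uniform samples, split into files of equal size.

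The PS divides each decoded vector by the file size and projects it onto the ball of radius $\beta$. It averages the results into a vector $\mathbf v_t$ and takes a projected gradient step with learning rate $R/(\beta\sqrt T)$.

**Corollary 1.** *The average iterate $\bar{\mathbf w}$ satisfies $\mathbb E\hat L(\bar{\mathbf w})-\min\hat L\le R\beta\,(T^{-1/2}+2\bar\epsilon)$.*

*Proof.* Let $\mathbf w^*$ be a minimizer. For any vectors $\mathbf v_t$ of norm at most $\beta$, these steps satisfy $\sum_t\langle\mathbf v_t,\mathbf w_t-\mathbf w^*\rangle\le R\beta\sqrt T$ [16]. The vector $\mathbf v_t$ is within $2\beta c_t/f$ of the true batch gradient, which is conditionally unbiased. Take expectations and use convexity. ∎

## VII. Distortion Fraction Evaluation

### A. Limits for All Decoders

**Theorem 3.** *For every decoder, each of the following holds for a suitable distribution of the true gradients.*

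*(a) Let each file go to $r$ workers, under any schedule chosen independently of the returned vectors. An adversary that never moves can force $\bar\epsilon\ge\epsilon^\star$.*

*(b) Use the grouping template. Let $r\le k\le q$, let $u=K-2q$, and let $\mathcal T\subseteq\{1,\dots,T\}$. An adversary that, after its initial choice, moves only at times in $\mathcal T$ and replaces at most $k$ workers each time can force*

$$\mathbb E\sum_{t=1}^T c_t\ge\epsilon^\star fT+\frac{|\mathcal T|}{2}\Big\lfloor\frac kr\Big\rfloor\frac{u(u-1)}{K^2}.$$

*(c) Use the grouping template, fix $r$ and $\alpha$, and let $K$ be sufficiently large. Suppose the Byzantine set is redrawn uniformly every $T_b$ iterations, independently of the permutations. The adversary can still force $\bar\epsilon\ge\epsilon^\star+c/T_b$, where $c=c(r,\alpha)>0$.*

The proof is in Appendix D. Take $k=q$ in (b), and use $\lfloor q/r\rfloor\ge q/(2r)$ and $u(u-1)\ge u^2/2$ for $u\ge 2$. Together with Theorem 1, this gives the following.

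**Corollary 2.** *Let $r\mid K$, $r\le q\le K/2-1$ and $T_b\mid T$, and let the adversary move once every $T_b$ iterations. The minimax distortion of the grouping template satisfies*

$$\epsilon^\star+\frac{\alpha(1-2\alpha)^2}{8T_b}\ \le\ \inf_{\text{decoder}}\ \sup_{\text{attack}}\ \bar\epsilon\ \le\ \epsilon^\star+\frac{(r+1)\alpha}{T_b}.$$

### B. Comparison

The table evaluates the formulas at $r=3$ and $T_b=50$, the values used in [1]. The majority-vote column is the probability that a random group has a Byzantine majority, which is the loss of DETOX under a random choice of adversaries. The last column holds against every attack that moves at this rate.

| $K$ | $q$ | Aspis load | $\epsilon^\star$ | Majority vote, $l=1$ | Theorem 1, $l=1$ |
|---|---|---|---|---|---|
| 15 | 4 | 91 | 0.062 | 0.154 | 0.083 |
| 21 | 6 | 190 | 0.083 | 0.184 | 0.106 |
| 24 | 8 | 253 | 0.138 | 0.249 | 0.165 |
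| 99 | 10 | 4753 | 0.004 | 0.026 | 0.012 |

## VIII. Conclusions and Future Work

When the Byzantine set changes slowly, random permutations and a record of disputes can replace the subset assignment of Aspis. One file per worker then achieves the optimal distortion, up to an unavoidable term of order $1/T_b$.

Two gaps remain. For $k\ll q$, Theorems 2 and 3(b) differ by the factor $\ln(eq/k)$, and we do not know whether it is necessary. The exact coefficient of $1/T_b$, including its dependence on the load, is also open. Assignments that adapt to past disputes fall outside our converse and deserve separate study.

## IX. Appendix

### A. Two Lemmas

Fix $t\ge2$ and condition on everything up to the end of iteration $t-1$. This fixes the levels and the set $A:=A_{t-1}$. The ordered group of each file at iteration $t$ is still uniformly distributed.

The *depth* of a file is the highest level among its members outside $A$, or $0$ if there are none. A file is *old* if it has no member in $A_t\setminus A$. For $0\le m\le\nu(1,t)$, define:

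- $X_m$, the number of files with leader in $A$ and depth at most $m$;
- $N_m$, the number of corrupted old files with depth greater than $m$.

At most $lk_t$ files are not old. In an old file, every member outside $A$ is honest, so a corrupted old file has its leader in $A$. Therefore

$$c_t\le lk_t+X_m+N_m. \tag{2}$$

Write $\phi(n)=\binom nr$ and $z_j=|W_j\setminus A|-j$. Put $d_0=0$ and, for $j\ge1$,

$$d_j=\frac{\phi(2j)-\phi(2j-2)}2=\frac12\left[\binom{2j-1}{r-1}+\binom{2j-2}{r-1}\right].$$

**Lemma 1.** *The conditional expectation of $X_m$ is $fB(m)/\binom Kr$, where*

$$B(m)=\phi(q+m+z_m)-\frac{\phi(2m)}2-z_md_m+\sum_{j=1}^{m-1}z_j(d_{j+1}-d_j). \tag{3}$$

*The right-hand side does not decrease if the $z_j$ are replaced by larger integers.*

*Proof.* A group has depth at most $m$ exactly when it lies in $A\cup W_m$, a set of size $q+m+z_m$. From these groups we must remove those led by a worker of $W_m\setminus A$. Every group with such a leader lies in $W_m$.

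There are $2d_j$ sets of size $r$ with highest level $j$. The order within a group is uniform, so each of the two workers of level $j$ leads a given file with probability $d_j/\binom Kr$. Exactly $1+z_j-z_{j-1}$ of these two workers lie outside $A$. Thus

$$B(m)=\phi(q+m+z_m)-\sum_{j=1}^m(1+z_j-z_{j-1})d_j,$$

and summation by parts gives (3).

The sequence $d_j$ is nondecreasing, so (3) is nondecreasing in $z_j$ for $j<m$. Raising $z_m$ by one adds $\binom{q+m+z_m}{r-1}-d_m$. This is nonnegative because $q+m+z_m\ge|W_m|=2m$. ∎

We will use König's edge-coloring theorem: the edges of a bipartite multigraph of maximum degree at most $l$ can be split into $l$ matchings [15].

**Lemma 2.** *Let $s<t$ and $m=\nu(s,t)$. Then*

$$m+\lceil N_m/l\rceil\le\min\big\{\nu(s,t+1),\ |A_s\cup\dots\cup A_{t-1}|\big\}.$$

*Proof.* A file counted by $N_m$ has an honest member outside $A\cup W_m$. Its leader lies in $A$, has at least that member's level, and is in dispute with that member. Choose one such pair from each of these files. The pairs form a bipartite multigraph that avoids $W_m$ and has maximum degree at most $l$. It therefore contains a matching of size $\lceil N_m/l\rceil$.

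Add the perfect matching of $W_m$ given by (1). The result is a matching in $\mathbf G(s,t+1)$. Its new edges meet $A_{t-1}$. Each of its other edges is a dispute from some iteration $\tau\in[s,t-1]$, and so meets $A_\tau$. Both bounds follow. ∎

### B. Proof of Theorem 1

For $t\ge2$, let $s$ be the first iteration of the window containing $t-1$. Put $m=\nu(s,t)$ and $Y_t=X_m$. Both $s$ and $m$ are determined by the past.

Every edge of $\mathbf G(s,t)$ meets $A_{t-1}$, so (1) gives $z_j\le0$ for $j\le m$. By Lemma 1 and the convexity of $\phi$,

$$B(m)\le\phi(q+m)-\tfrac12\phi(2m)\le\tfrac12\phi(2q).$$

Hence $\mathbb EY_t\le\epsilon^\star f$. Note that $Y_t$ is nonnegative and is defined whether or not the adversary moves at iteration $t$.

Now consider a window $[s,s']$. At iteration $s$, at most $lq/r$ files lie entirely in $A_s$. Every other corrupted file contains a dispute between a member and a nonmember of $A_s$. By König's theorem,

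$$c_s\le lq/r+l\,\nu(s,s+1).$$

For $s<t\le s'$ we have $k_t=0$, so (2) and Lemma 2 give

$$c_t\le Y_t+l\big(\nu(s,t+1)-\nu(s,t)\big).$$

The matching numbers telescope. Also $\nu(s,s'+1)\le q$, since $A_s$ meets every dispute of the window. Summing over all windows,

$$\sum_{t=1}^Tc_t\le\sum_{t=2}^TY_t+\Big(1+\frac1r\Big)lqJ .$$

Taking expectations proves the first claim. The second follows from $f=Kl/r$. ∎

### C. Proof of Theorem 2

If $q<2r$, the claim follows from Theorem 1, because $(1+1/r)q<2r+2\le8^r$ and $k\ln(eq/k)\ge1$ for $1\le k\le q$.

Assume $q\ge2r$, and set

$$Q=\binom{4q}{r-2},\qquad\rho=8^{r-2},\qquad\Lambda=14\rho .$$

Comparing factors shows that $\binom{q-1}{r-2}\ge Q/\rho$. We also have

$$\binom b{r-1}-\binom a{r-1}\le(b-a)Q\qquad\text{for }0\le a\le b\le4q. \tag{4}$$

We will average (2) over several suffixes of the history. The averaging belongs to the analysis only, so its weights may depend on the adversary's past moves.

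**Step 1: One suffix.** Fix $t\ge2$ and the past. List the times of all earlier takeovers as $s_0\ge s_1\ge\cdots$, where iteration $s$ appears $k_s$ times. The list has at least $k_1=q$ entries. For $0\le\kappa<q$, put

$$m_\kappa=\nu(s_\kappa,t),\qquad x_\kappa=q-m_\kappa .$$

At most $\kappa$ takeovers occur strictly between $s_\kappa$ and $t$. Hence

$$|A_{s_\kappa}\cup\dots\cup A_{t-1}|\le q+\kappa. \tag{5}$$

This union meets every edge of $\mathbf G(s_\kappa,t)$ and has at most $\kappa$ members outside $A$. It follows that $x_\kappa\ge-\kappa$ and, by (1), that $z_j\le\kappa$ for $j\le m_\kappa$. Moreover, $q\ge x_0\ge x_1\ge\cdots$.

Fix $\kappa$ and write $m=m_\kappa$ and $x=x_\kappa$. For $j\le m$, apply the bound on $z_j$ at the first index $\mu$ with $m_\mu\ge j$. This gives $z_j\le|\{\mu<\kappa:m_\mu<j\}|$. Lemma 1 now yields

$$B(m)\le\Big[\phi(q+m)-\tfrac12\phi(2m)\Big]+\Big[\phi(q+m+\kappa)-\phi(q+m)-\kappa d_m\Big]+\sum_{\mu<\kappa}\ \sum_{m_\mu<j<m}(d_{j+1}-d_j).$$

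For the first bracket, summing second differences gives

$$\phi(2q)+\phi(2m)-2\phi(q+m)=\sum_{|i|<|x|}(|x|-|i|)\binom{q+m+i-1}{r-2}\ge x^2\binom{q+m-1}{r-2}\ge\frac{Qx^2}\rho .$$

The first inequality holds because the weights are symmetric with sum $x^2$, and $\binom{\cdot}{r-2}$ is convex.

Since $m\le q+\kappa<2q$, inequality (4) applies to the other two terms. The second bracket is at most

$$\kappa\left[\binom{q+m+\kappa-1}{r-1}-\binom{\max\{2m-2,0\}}{r-1}\right]\le Q\kappa(x+\kappa+1).$$

The double sum is at most $2Q\sum_{\mu<\kappa}(x_\mu-x)$, because $d_{j+1}-d_j\le2Q$. Finally, $x\ge-\kappa$ implies $\kappa(\kappa+1-x)\le3\kappa^2$. Altogether,

$$B(m_\kappa)-\tfrac12\phi(2q)\le Q\Big(2\sum_{\mu<\kappa}x_\mu+3\kappa^2-\frac{x_\kappa^2}{2\rho}\Big). \tag{6}$$

**Step 2: Averaging.** Let $n$ be the least index with $x_n\le\Lambda(n+1)$. It exists because the index $q-1$ qualifies. For $\kappa<n$ we have $q\ge x_\kappa\ge x_{n-1}>\Lambda n$. In particular, $2n<q$.

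Set $\lambda_\kappa=\Lambda/x_\kappa$ for $\kappa<n$. These weights sum to less than one. Divide the remaining weight equally among $\kappa=n,\dots,2n$. Then

$$\lambda_\kappa\le\frac{\Lambda}{\max\{x_\kappa,\kappa+1\}}\qquad\text{for }0\le\kappa\le2n. \tag{7}$$

Indeed, for $\kappa<n$ the maximum equals $x_\kappa$. For $\kappa\ge n$ it is at most $\Lambda(n+1)$, while $\lambda_\kappa\le1/(n+1)$.

Let $P=\sum_{\mu<n}x_\mu$, so that $P\ge\Lambda n^2$. For every $\kappa\le2n$,

$$\sum_{\mu<\kappa}x_\mu\le P+\Lambda n(n+1)\le3P,\qquad 3\kappa^2\le12n^2\le P .$$

In addition, $\sum_\kappa\lambda_\kappa x_\kappa^2\ge\Lambda P=14\rho P$. The $\lambda$-average of the right-hand side of (6) is therefore at most $Q(6P+P-7P)=0$. The weights and the $m_\kappa$ are determined by the past, so Lemma 1 gives

$$\mathbb E\sum_\kappa\lambda_\kappa X_{m_\kappa}\le\epsilon^\star f. \tag{8}$$

Put $\gamma_\kappa=\lceil N_{m_\kappa}/l\rceil$. Averaging (2) gives

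$$c_t\le lk_t+\sum_\kappa\lambda_\kappa X_{m_\kappa}+l\sum_\kappa\lambda_\kappa\gamma_\kappa. \tag{9}$$

**Step 3: Charging.** At iteration $t$, for each $\kappa\le 2n$, charge $\lambda_\kappa$ to every pair $(s_\kappa,j)$ with $m_\kappa<j\le m_\kappa+\gamma_\kappa$. The total charged is $\sum_\kappa\lambda_\kappa\gamma_\kappa$. By Lemma 2 and (5), each charged pair satisfies

$$\nu(s_\kappa,t)<j\le\nu(s_\kappa,t+1),\qquad q-x_\kappa<j\le q+\kappa .$$

The second condition gives $1\le j<2q$ and $|q-j|+1\le\max\{x_\kappa,\kappa+1\}$. By (7), each charge is at most $\Lambda/(|q-j|+1)$.

Since $\nu(s,t)$ is nondecreasing in $t$, the first condition shows that a given pair $(s,j)$ is charged at only one iteration. At that iteration it is charged by at most $k_s$ indices, whose weights sum to at most one. Thus, over the whole run, the pairs with first coordinate $s$ receive at most

$$\sum_{j=1}^{2q-1}\min\Big\{1,\frac{\Lambda k_s}{|q-j|+1}\Big\}\le2\Lambda\sum_{i=1}^q\min\Big\{1,\frac{k_s}i\Big\}\le2\Lambda k_s\ln\frac{eq}{k_s}.$$

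Now sum (9) over $t\ge2$, add $c_1\le lk_1$, and apply (8). This proves the theorem with the constant $2\Lambda+1\le8^r$. ∎

### D. Proof of Theorem 3

**The common attack.** Suppose that disjoint $q$-sets $A_t^0$ and $A_t^1$ are generated from the assignments so far and from private randomness. Let $S_t=A_t^0\cup A_t^1$. Draw an independent fair bit $\theta$ and set $A_t=A_t^\theta$.

Let the true gradients be independent and uniform on $\{\mathbf v,-\mathbf v\}$, where $\mathbf v\ne0$. The adversaries negate the gradient of each file whose group lies in $S_t$, and answer truthfully otherwise.

Consider flipping $\theta$ and, at every iteration $t$, negating the true gradient of every file inside $S_t$. This operation preserves the distribution and changes no returned vector. Each file inside $S_t$ is therefore corrupted with conditional probability at least $1/2$, and

$$\mathbb Ec_t\ge\tfrac12\,\mathbb E\,\big|\{\text{files inside }S_t\}\big|. \tag{10}$$

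If the assignment is a uniformly permuted template independent of $S_t$, the right-hand side equals $\epsilon^\star f$.

**(a)** Draw one uniformly random disjoint pair and keep it throughout. Each file lies in $S_t$ with probability $\binom{2q}r/\binom Kr$, so (10) gives the claim.

**(b)** Start from any disjoint pair and change it only at times in $\mathcal T$. At such a time, let $j=\lfloor k/r\rfloor$ and consider the first $j$ groups. Call the $u$ workers that belong to neither set *outsiders*.

Each outsider in these $j$ groups replaces a member of $A^0\cup A^1$ lying outside these groups, and joins that member's set. The replaced members are chosen uniformly without repetition. There are enough of them because $jr\le2q$. Each set gains at most $k$ new members. By symmetry, the outsiders now occupy a uniformly random $u$-subset of the other $K-jr$ slots.

Let $h(n)$ be the expected number of groups containing an outsider when the outsiders are uniform among $n$ slots forming $n/r$ groups. Counting each such group at its first outsider gives

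$$h(n)=\frac ur\sum_{i=0}^{r-1}p_i(n).$$

Here $p_i(n)$ is the probability that $i$ given slots avoid a uniform $(u-1)$-subset of $n-1$ slots. Each $p_i$ is nondecreasing in $n$, and $p_1(n)=1-(u-1)/(n-1)$. Hence

$$h(K)-h(K-jr)\ge\frac{u(u-1)}r\Big(\frac1{K-jr-1}-\frac1{K-1}\Big)\ge\frac{j\,u(u-1)}{K^2}.$$

At each time in $\mathcal T$, the expected number of files inside $S_t$ thus exceeds $2\epsilon^\star f$ by at least this amount. At all other times it equals $2\epsilon^\star f$. Apply (10).

**(c)** At the start of each period of $T_b$ iterations, draw a fresh uniformly random disjoint pair. The *type* of a group is the pair of its intersection sizes with $A^0$ and $A^1$. Let $Z$ be the smaller of the numbers of groups of types $(1,0)$ and $(0,r-1)$. Choose $Z$ groups of each of these types uniformly at random.

In each chosen group of the first type, add the other $r-1$ members to $A^1$. In each chosen group of the second type, remove all members from $A^1$. This creates $Z$ new groups inside $S_t$ and destroys none.

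The set $A^0$ is unchanged. The set $A^1$ keeps its multiset of intersection sizes with the groups, and its law remains invariant under all permutations that preserve the partition. These two facts determine its law. So each set, taken alone, is still uniform given $\pi_t$ and the past. An adversary that is handed a uniform set can therefore carry out the attack by sampling the other set from its conditional law.

As $K\to\infty$, the types of any two groups become independent. By Chebyshev's inequality, $Z/f$ tends in probability to

$$r\min\{\alpha(1-2\alpha)^{r-1},\ \alpha^{r-1}(1-2\alpha)\}>0 .$$

By (10), each of the $\lceil T/T_b\rceil$ periods adds at least $\mathbb EZ/2$ to the baseline $\epsilon^\star fT$. ∎
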